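# The Minimax Risk of Linear Regression for Every Design and Every Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Gaussian noise, the minimax risk of linear regression is given by the inverse Fisher information. When the noise density has a sharp edge, as the uniform density does, this information is infinite, and the dependence of the risk on the design has been understood only in special cases. We determine it for every design, every sample size and all independent noises with known log-concave densities. We define a matrix $\Sigma$ by an explicit fixed-point equation and prove that the minimax covariance $R$ in dimension $d$ satisfies
$$\frac{c}{\log(ed)}\,\Sigma\preceq R\preceq C\,\Sigma$$
with universal constants. Both inequalities are sharp up to constants in every dimension. For uniform noise, $\Sigma$ is the matrix that defines the $\ell_1$ Lewis weights of the design. We also show that two designs with equivalent Hellinger metrics can have risks that differ by a factor of order $d/\log d$.

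## 1 Introduction

Bounded and one-sided errors arise from quantization, physical limits and frontier models. They allow faster estimation than Gaussian errors do: with uniform noise, the error of linear regression decreases as $1/n$. For a fixed dimension and a well-behaved design, this is classical.

Much less is known about the role of the design. With standard Gaussian noise, the matrix $(X^\top X)^{-1}$ gives the minimax risk of every coefficient and every prediction. To our knowledge, no counterpart is known even for uniform noise. Yi and Neykov (2024) bound the error of the Chebyshev estimator by a design-dependent constant over $n$. They find this estimator nearly optimal for some designs and suboptimal for others, which leaves the optimal constant for a general design open. This paper answers the question for all log-concave noises.

A heuristic computation suggests the answer. Let $Y_i=x_i^\top\theta+W_i$ with $W_i$ uniform on $[-1,1]$, so that each observation confines $\theta$ to a slab. Suppose that the other observations determine $x_i^\top\theta$ up to an error $s_i\ll1$. A face of the $i$-th slab falls within this range with probability about $s_i$, and it then acts as a measurement of precision $s_i^{-2}$. On average, the observation is worth a precision of $1/s_i$. The error covariance should therefore solve
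$$\Sigma^{-1}=\sum_{i=1}^n\frac{x_ix_i^\top}{s_i},\qquad s_i^2=x_i^\top\Sigma x_i. \tag{1}$$
This computation ignores interactions between constraints, which are strong in sparse or structured designs. We prove that it is accurate up to a factor of order $\log d$, and that this factor can occur.

### 1.1 Contributions

We extend Equation (1) to log-concave noises through a clipped Fisher information, and compare its solution $\Sigma$ with the minimax covariance $R$.

- First, we prove that $R\preceq C\Sigma$, with no logarithmic factor and no condition on the design beyond full rank.
- Second, we prove that $R\succeq c\Sigma/\log(ed)$. The logarithm does not involve the sample size, and it cannot be removed.
- Third, we show that the Hellinger metric, known up to constants, does not determine $R$. We also obtain the large-sample risk of locating any convex body from uniform samples, within the same factor $\log(ed)$.

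The bounds hold in the Loewner order, so they cover all quadratic losses at once.

### 1.2 Related Work

**Non-regular estimation.** Limit laws in fixed dimension are given by Ibragimov and Has'minskii (1981) and Chernozhukov and Hong (2004). Lin, Martin and Yang (2019) derive a risk lower bound from a Hellinger information and use it as a design criterion. Yi and Neykov (2024) give finite-sample upper and lower bounds for uniform noise. For linear dynamical systems with bounded noise, Zeng, Yu and Ozay (2025) prove that the rate $1/n$ is optimal and leave the dependence on the dimension open.

**Finite-sample location estimation.** Gupta et al. (2022, 2023) add Gaussian noise to the data and bound the error by a smoothed Fisher information. We use this device in our upper bound. In dimension one, Compton and Valiant (2025) study when the two-point testing rate is attainable, and Wang and Gao (2026) attain it for all unknown symmetric log-concave densities. Compton and Schramm (2026) study regression with an unknown error law. Our noise laws are known, and the difficulty lies in the arbitrary design.

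**Self-consistent equations.** For Gaussian designs with $d/n$ tending to a constant, El Karoui et al. (2013) and Bean et al. (2013) use leave-one-out arguments to obtain a scalar equation for the error of the best M-estimator. Our equation is a matrix, finite-sample analogue of theirs. Equation (1) itself defines the $\ell_1$ weights of Lewis (1978). The contraction argument that solves it is due to Cohen and Peng (2015), and Jambulapati et al. (2024) use such weights to sparsify general losses.

## 2 Problem Statement

**Linear model.** We observe $Y_i=x_i^\top\theta+W_i$ for $i\in[n]$, where $\theta\in\mathbb R^d$ is unknown. The rows $x_i$ of the design $X$ are deterministic, nonzero, and span $\mathbb R^d$. The noises $W_i$ are independent, with known log-concave densities $f_i=e^{-V_i}$, taken upper semicontinuous. They need not be symmetric, smooth or identically distributed.

**Notation.** The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants. We write $|x|$ for the Euclidean norm, $|x|_S=(x^\top Sx)^{1/2}$, and $\gamma_t$ for the density of $\mathcal N(0,t^2)$. The Fisher information of a density is $I(g)=\int g'^2/g$, and its score is $-g'/g$. We set $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le2$.

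**Standard facts.** We use the following facts without further comment.

- Log-concavity is preserved by convolution. A log-concave variable $W$ with density $f$ and variance $\sigma^2$ satisfies $\|f\|_\infty\le1/\sigma$ and $\mathbb P(|W-\mathbb EW|>r\sigma)\le e^{1-r}$ (Lovász and Vempala, 2007).
- Fisher information is convex, and the score of a statistic is the conditional expectation of the full score. In a location family, a shift by $a$ has $h^2\le a^2I/4$.
- The quantity $h^2$ is subadditive over products and decreases under processing, and $\mathrm{TV}\le h$. A unimodal density $p$ satisfies $h^2(p,p(\cdot-a))\le\|p-p(\cdot-a)\|_1\le2\|p\|_\infty|a|$.

### 2.1 The Minimax Covariance

Let $Z=(X^\top X)^{-1}X^\top W$ be the least-squares error. The residual $W-XZ$ is observable, and we define
$$R=\mathbb E\,\mathrm{Cov}(Z\mid W-XZ).$$
This is the error covariance of the Pitman estimator, which is the posterior mean under a flat prior. For every $Q\succeq0$,
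$$\inf_{\hat\theta}\sup_{\theta\in\mathbb R^d}\mathbb E_\theta\big[(\hat\theta-\theta)^\top Q(\hat\theta-\theta)\big]=\mathrm{tr}(QR), \tag{2}$$
where randomized estimators are allowed. Moreover, $v^\top Rv$ is the least mean squared error among estimators $\phi$ of $v^\top\theta$ that are equivariant, meaning that $\phi(Y+Xz)=\phi(Y)+v^\top z$. These classical facts hold for any noise vector with a density and finite second moments (Kiefer, 1957; Lehmann and Casella, 1998, Chapters 3 and 5).

The optimal estimator is thus the mean of a log-concave density. The problem is to determine its risk.

## 3 Beyond the Fisher Information

**Clipped information.** Let $f=e^{-V}$ be log-concave, and let $|Df|$ be its total variation measure. This measure has an atom at each jump of $f$, where we set $|V'|=\infty$. For $s>0$, define
$$J_f(s)=\int\min\{|V'|,1/s\}\,d|Df|.$$
The score is clipped as in Huber (1964), and $J_f(s)$ increases to $I(f)$ as $s\to0$. Directly from the definition,
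$$J_f(s)/\lambda\le J_f(\lambda s)\le J_f(s)\quad(\lambda\ge1),\qquad J_f(s)\le2\|f\|_\infty/s. \tag{3}$$

| Noise | $J_f(s)$ |
|---|---|
| Standard Gaussian | $\mathbb P(\lvert W\rvert\le1/s)$ |
| Uniform on $[-1,1]$ | $1/s$ |
| Standard exponential | $1/s+\min\{1,1/s\}$ |
| Triangular on $[-2,2]$ | $(1+\log(2/s))/2$ for $s\le2$ |

**The fixed point.** For $S\succ0$, let
$$\Phi(S)=\Big(\sum_{i=1}^nJ_{f_i}(|x_i|_S)\,x_ix_i^\top\Big)^{-1}.$$

**Lemma 3.1.** *The map $\Phi$ has a unique fixed point $\Sigma\succ0$, and its iterates converge geometrically to $\Sigma$. If $\lambda^{-1}S\preceq\Phi(S)\preceq\lambda S$, then $\lambda^{-2}S\preceq\Sigma\preceq\lambda^2S$.*

Our main result states that this fixed point characterizes the risk.

**Theorem 3.2.** *For all $n$ and $d$, every design and all log-concave noise densities,*
$$\frac{c}{\log(ed)}\,\Sigma\preceq R\preceq C\,\Sigma.$$

Sections 4 and 5 present the two inequalities.

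**Balanced designs.** Suppose that $X^\top X=n\,\mathrm{Id}$, $|x_i|^2=d$ and $f_i=f$. Then $\Sigma=(s^2/d)\,\mathrm{Id}$, where $s^2J_f(s)=d/n$. For uniform noise, $\mathrm{tr}\,\Sigma=d^2/n^2$, however sparse or dense the rows are.

**Random designs.** Let the noise be uniform on $[-1,1]$. Let the rows be i.i.d. from a law $\nu$ with a finite first moment whose support spans $\mathbb R^d$. The proof of Lemma 3.1 gives a unique solution of
$$\Sigma_\nu^{-1}=\mathbb E_\nu\big[xx^\top/|x|_{\Sigma_\nu}\big].$$
The law of large numbers and Lemma 3.1 with $S=\Sigma_\nu/n^2$ show that $n^2\Sigma\to\Sigma_\nu$ almost surely. Conditionally on the design, the optimal constant in front of $1/n$ for the root mean squared error is therefore $(\mathrm{tr}\,\Sigma_\nu)^{1/2}$, within a factor $C\sqrt{\log(ed)}$.

**Sharpness.** One pair of designs shows that both sides of Theorem 3.2 are attained.

**Proposition 3.3.** *Let $d\ge2$ and let the noise be uniform on $[-1,1]$. Let $X^{(1)}=\mathrm{Id}$, and let $X^{(2)}$ have the rows $\frac12(e_j\pm\frac{e_1}{d-1})$ for $j=2,\dots,d$. Then*
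$$\Sigma^{(1)}_{11}=1,\quad R^{(1)}_{11}=\tfrac13,\qquad\Sigma^{(2)}_{11}=d,\quad R^{(2)}_{11}\asymp\frac d{\log d}.$$
*In both models, $h^2(P_\theta,P_{\theta'})\asymp\min\{1,\|\theta-\theta'\|_1\}$ for all $\theta,\theta'$.*

An argument that uses only pairwise Hellinger distances up to constants cannot distinguish these two designs. In particular, the two-point method cannot give Theorem 3.2.

**Locating a convex body.** Let $R_n(K)$ be the minimax covariance for estimating $\theta$ from $n$ uniform samples of $K+\theta$, where $K\subset\mathbb R^d$ is a known convex body. Every $K$ has a linear image whose surface area measure $S_K$ is isotropic, that is, $\int uu^\top dS_K=(|\partial K|/d)\,\mathrm{Id}$ (Petty, 1961). Since $R_n$ transforms covariantly, it suffices to treat this position.

**Corollary 3.4.** *Suppose that $S_K$ is isotropic, and let $\kappa=d\,|K|/|\partial K|$. Then $n^2R_n(K)$ converges, and*
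$$\frac{c\,\kappa^2}{\log(ed)}\,\mathrm{Id}\preceq\lim_{n\to\infty}n^2R_n(K)\preceq C\kappa^2\,\mathrm{Id}.$$

**Normalization.** To prove Theorem 3.2, we replace $x_i$ by $\Sigma^{1/2}x_i$ and assume that $\Sigma=\mathrm{Id}$. We write
$$s_i=|x_i|,\qquad w_i=J_{f_i}(s_i),\qquad P_i=w_ix_ix_i^\top,\qquad\ell_i=w_is_i^2.$$
Then $\sum_iP_i=\mathrm{Id}$, and the leverages satisfy $0<\ell_i\le1$.

## 4 Upper Bound on the Risk

**Posterior curvature.** The Brascamp–Lieb inequality bounds the posterior covariance by an inverse Hessian at a posterior draw. The residuals of that draw have the law of the true noise, so the Hessian is a sum of independent matrices.

**Lemma 4.1.** *Suppose that all $V_i$ are $C^2$ on $\mathbb R$, and that the rows for which $V_i''>0$ everywhere span $\mathbb R^d$. With $A_i=V_i''(W_i)$,*
$$R\preceq\mathbb E\Big[\Big(\sum_iA_ix_ix_i^\top\Big)^{-1}\Big].$$

**Creating curvature.** For uniform noise, $V''$ vanishes inside the support. We therefore add independent noise to the observations, which can only increase $R$ by (2). A small amount gives a large mean curvature, but that curvature may be present only rarely. A large amount gives a smaller but reliable curvature.

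**Lemma 4.2.** *Let $W$ have a log-concave density $f$ and variance $\sigma^2$. For an independent variable $\Xi$, let $e^{-\tilde V}$ be the density of $W+\Xi$ and set $A=\tilde V''(W+\Xi)$.*

*(a) If $t^2J_f(t)\le1/6$ and $\Xi\sim\mathcal N(0,t^2)$, then $0\le A\le t^{-2}$ and $\mathbb EA\ge cJ_f(t)$.*

*(b) There is a log-concave $\Xi$ for which $\tilde V$ is $C^2$, $\tilde V''>0$ and $\mathbb E[1/A]\le C\sigma^2$.*

**Allocating rows to scales.** At any single noise level, a few random directions may receive almost no curvature. We reserve disjoint groups of rows for increasing noise levels, so that each group corrects what the previous ones missed. Fix $K\ge32$, and set $K_k=4^kK$ and $\lambda_k=1/(6K_k^2)$.

**Lemma 4.3.** *There are disjoint sets $T,S_0,S_1,\ldots\subseteq[n]$ such that, for every $k\ge0$, we have $\ell_i\le\lambda_k$ on $S_k$ and*
$$M_k:=2\sum_{i\in T_k}P_i+2^{k+2}\sum_{i\in S_k}P_i\succeq\tfrac12\mathrm{Id},\qquad\text{where }T_k=\{i\in T:\ell_i>\lambda_k\}.$$

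We apply Lemma 4.2(a) with $t=K_ks_i$ on $S_k$, and Lemma 4.2(b) on $T$. Appendix C.5 shows that the expected inverse in Lemma 4.1 is then at most $C\,\mathrm{Id}$.

## 5 Lower Bound on the Risk

We bound the information about one coordinate when all other coordinates are unknown. Uncertainty about those coordinates blurs the edges of the noise. The amount of blur is governed by a problem of the same form, which leads to a recursion.

**Separating the edges.** A log-concave density splits into a regular part and two edge parts.

**Lemma 5.1.** *If $t^2J_f(t)\le1/6$, then $f=(1-\pi^--\pi^+)g+\pi^-f^-+\pi^+f^+$, where $g$ is a density, $f^\pm$ are unimodal densities, $\pi^\pm\ge0$, and*
$$\pi^-+\pi^+\le\tfrac12,\qquad I(g)\le28J_f(t),\qquad\pi^-\|f^-\|_\infty+\pi^+\|f^+\|_\infty\le3tJ_f(t).$$

**Information in a blurred edge.** The next bound is linear in $h^2$, so it can be averaged over a random blur. Let
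$$\Lambda(g)=\int_0^\infty h^2(g,g(\cdot-z))\,z^{-2}\,dz.$$

**Lemma 5.2.** *If $p$ is a bounded unimodal density and $g$ is a positive continuous density, then $I(p*g)\le96\|p\|_\infty\Lambda(g)$.*

**Poisson experiments.** Fix $\varepsilon\in(0,1)$. A *Poisson experiment* on a finite-dimensional Euclidean space $E$ consists of independent observations $x^\top\theta+\text{noise}$ of two kinds.

- There are finitely many *regular* observations. Their rows $x_i$ span $E$, and their noise densities $g_i$ have finite Fisher information.
- There are finitely many *edge types*. Type $j$ has row $x_j$ and is observed $N_j\sim\mathrm{Poisson}(q_j)$ times, with independent counts. Its noise density is $p_j*\gamma_{\eta_j}$, where $p_j$ is unimodal with $\|p_j\|_\infty=b_j<\infty$, $\eta_j>0$ and $\eta_j\ge\varepsilon|x_j|$.

Zero rows are allowed here, with the convention $0/0=0$. The experiment has *load at most $\tau$* if
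$$\sum_iI(g_i)x_ix_i^\top\preceq\tau\,\mathrm{Id}\qquad\text{and}\qquad\sum_jq_jb_j\frac{x_jx_j^\top}{|x_j|}\preceq\tau\,\mathrm{Id}.$$

Given the counts $N$, stack the rows into $X$ and the noises into $W$. For a unit vector $u$, let $Q_a$ be the joint law of $N$ and of the class of $W+aXu$ modulo the subspace $X(u^\perp)$. These are the data available to an equivariant estimator of $u^\top\theta$ when $u^\top\theta=a$. Set $H_u(a)=h^2(Q_0,Q_a)$.

**Proposition 5.3.** *In a Poisson experiment of load at most $\tau$, with $\tau\ge1$, every unit vector $u$ satisfies*
$$H_u(a)\le8\tau|a|+C\tau^2\log(e/\varepsilon)\,a^2.$$

The dimension does not appear in this bound. It enters only when we simulate the regression model from a Poisson experiment, which requires $\varepsilon\asymp1/d$ (Appendix D.4).

## 6 Perspectives

A single matrix describes the minimax risk of linear regression under log-concave noise, up to a logarithm of the dimension. Proposition 3.3 shows that a formula accurate up to constants would have to account for interactions between the edges of different observations.

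Several extensions remain open. Our estimator uses the noise densities, and we do not know the cost of adapting to them on an arbitrary design. The proofs also need a design that is independent of the noise, which excludes system identification from a single trajectory. Finally, Corollary 3.4 is asymptotic and concerns uniform densities. A finite-sample version for all multivariate log-concave densities would have to handle observations that meet several edges at once.

## References

- D. Bean, P. Bickel, N. El Karoui and B. Yu. Optimal M-estimation in high-dimensional regression. *PNAS*, 2013.
- H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- V. Chernozhukov and H. Hong. Likelihood estimation and inference in a class of nonregular econometric models. *Econometrica*, 2004.
- M. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.
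- S. Compton and T. Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402, 2026.
- S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730, 2025.
- N. El Karoui, D. Bean, P. Bickel, C. Lim and B. Yu. On robust regression with high-dimensional predictors. *PNAS*, 2013.
- S. Gupta, J. Lee, E. Price and P. Valiant. Finite-sample maximum likelihood estimation of location. *NeurIPS*, 2022.
- S. Gupta, J. Lee and E. Price. High-dimensional location estimation via norm concentration for subgamma vectors. *ICML*, 2023.
- P. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.*, 1964.
- I. Ibragimov and R. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.
- A. Jambulapati, J. R. Lee, Y. P. Liu and A. Sidford. Sparsifying generalized linear models. *STOC*, 2024.
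- J. Kiefer. Invariance, minimax sequential estimation, and continuous time processes. *Ann. Math. Statist.*, 1957.
- R. Kyng, K. Luh and Z. Song. Four deviations suffice for rank 1 matrices. *Adv. Math.*, 2020.
- E. Lehmann and G. Casella. *Theory of Point Estimation*. Springer, 1998.
- D. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 1978.
- Y. Lin, R. Martin and M. Yang. On optimal designs for nonregular models. *Ann. Statist.*, 2019.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.
- A. Marcus, D. Spielman and N. Srivastava. Interlacing families II. *Ann. Math.*, 2015.
- A. Marynych and I. Molchanov. Facial structure of strongly convex sets generated by random samples. *Adv. Math.*, 2022.
- C. Petty. Surface area of a convex body under affine transformations. *Proc. AMS*, 1961.
- R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Second edition, Cambridge, 2014.
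- Q. Wang and C. Gao. Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749, 2026.
- Y. Yi and M. Neykov. Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. *Bernoulli*, 2024.
- X. Zeng, J. Yu and N. Ozay. System identification under bounded noise: optimal rates beyond least squares. arXiv:2503.16817, 2025.

## A Outline

- Appendix B proves Lemma 3.1, and deduces Proposition 3.3 and Corollary 3.4 from Theorem 3.2.
- Appendix C proves the upper bound in Theorem 3.2.
- Appendix D proves the lower bound in Theorem 3.2.

## B Proofs of Section 3

### B.1 Proof of Lemma 3.1

By (3), $S\preceq\lambda S'$ with $\lambda\ge1$ implies $\Phi(S)\preceq\sqrt\lambda\,\Phi(S')$. Hence $\Phi$ contracts by a factor $1/2$ the complete metric
$$\mathrm{dist}(S,S')=\min\{\log\lambda:\lambda^{-1}S\preceq S'\preceq\lambda S\}$$
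on positive definite matrices. Banach's theorem gives the fixed point, the convergence, and the bound $\mathrm{dist}(S,\Sigma)\le2\,\mathrm{dist}(S,\Phi(S))$. ∎

### B.2 Proof of Proposition 3.3

The values for $X^{(1)}$ are immediate. For $X^{(2)}$, let $m=d-1$. The matrix $\mathrm{diag}(d,d/m,\dots,d/m)$ solves (1), with $s_i=d/(2m)$ for every row.

An equivariant estimator of $\theta_1$ depends only on the $m$ differences between paired observations. These are i.i.d., and each equals $\theta_1/m$ plus triangular noise. Theorem 3.2 in dimension one gives $R^{(2)}_{11}\asymp m^2s^2$, where $ms^2(1+\log(2/s))=2$. Thus $R^{(2)}_{11}\asymp d/\log d$.

Finally, with $\delta=\theta-\theta'$,
$$h^2(P_\theta,P_{\theta'})=2-2\prod_i(1-|x_i^\top\delta|/2)_+\asymp\min\{1,\|X\delta\|_1\},$$
and $\|X^{(2)}\delta\|_1=\sum_{j\ge2}\max\{|\delta_j|,|\delta_1|/m\}$ lies between $\|\delta\|_1/2$ and $\|\delta\|_1$. ∎

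### B.3 Proof of Corollary 3.4

We pass to a Poisson limit, as Marynych and Molchanov (2022) do for the same random sets. For i.i.d. uniform points $W_i$ of $K$, let $\mathcal Z_n=n\{z:W_i+z\in K\text{ for all }i\le n\}$. The flat-prior posterior is uniform on its support, so $n^2R_n(K)=\mathbb E\,\mathrm{Cov}(\mathcal Z_n)$. Here $\mathrm{Cov}$ denotes the covariance of the uniform law on a set.

**The limit set.** Let $\mu=S_K/|K|$. Let $\mathcal Z(\mu)$ be the intersection of the half-spaces $\{z:u^\top z\le r\}$ over the points $(u,r)$ of a Poisson process with intensity $\mu\otimes\mathrm{Leb}_{(0,\infty)}$. It is almost surely a convex body.

For finite $F$, set $h_F(u)=\max_{z\in F\cup\{0\}}u^\top z$. Aleksandrov's variational formula (Schneider, 2014, Section 7.5) gives
$$|\{w\in K:w+F/n\subset K\}|=|K|-\frac1n\int h_F\,dS_K+o(1/n).$$
Therefore
$$\mathbb P(F\subset\mathcal Z_n)\to e^{-\int h_Fd\mu}=\mathbb P(F\subset\mathcal Z(\mu)). \tag{4}$$

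By inclusion–exclusion, the membership indicators of all rational points converge jointly in law. Take a Skorokhod coupling. For convex sets, convergence of these indicators to those of a convex body implies Hausdorff convergence. Hence the covariance and the radius $\mathrm{rad}\,\mathcal Z_n=\max_{z\in\mathcal Z_n}|z|$ converge in law.

By tightness, choose $r_0\ge\mathrm{diam}\,K$ with $\mathbb P(\mathrm{rad}\,\mathcal Z_n>r_0)\le1/2$ for all $n$. For $k\le n$, splitting the sample into $k$ groups of size $\lfloor n/k\rfloor$ gives $\mathbb P(\mathrm{rad}\,\mathcal Z_n>2kr_0)\le2^{-k}$. For $k>n$, this probability is zero. Uniform integrability follows, so $n^2R_n(K)\to\mathbb E\,\mathrm{Cov}(\mathcal Z(\mu))$.

**Reduction to regression.** Take polytopes converging to $K$. Their normalized surface area measures $\mu_m$ converge weakly to $\mu$, so (4) also holds along the sequence $\mathcal Z(\mu_m)$. In law, $\mathcal Z(\mu_m)$ is the intersection of $k$ independent copies of $k\mathcal Z(\mu_m)$. The same argument thus gives $\mathbb E\,\mathrm{Cov}(\mathcal Z(\mu_m))\to\mathbb E\,\mathrm{Cov}(\mathcal Z(\mu))$.

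Write $\mu_m=\sum_ia_i\delta_{u_i}$ and $x_i=a_iu_i$. Surface area measures are centered, so $\sum_ix_i=0$. The set $\mathcal Z(\mu_m)$ has the law of $\{z:x_i^\top z\le E_i\text{ for all }i\}$, with independent standard exponentials $E_i$. For regression with rows $x_i$, noises $E_i$ and $\theta=0$, the flat-prior posterior is uniform on this set. Hence $\mathbb E\,\mathrm{Cov}(\mathcal Z(\mu_m))$ is the minimax covariance of that regression.

For exponential noise, $1/s\le J_f(s)\le2/s$. Moreover,
$$\sum_i\frac{x_ix_i^\top}{\kappa|x_i|}=\frac1\kappa\int uu^\top d\mu_m\to\kappa^{-2}\mathrm{Id}.$$
Lemma 3.1 gives $\Sigma\asymp\kappa^2\mathrm{Id}$ for large $m$, and Theorem 3.2 concludes the proof. ∎

## C Proofs of Section 4

### C.1 The Core of a Log-Concave Density

Fix $f=e^{-V}$ and $t>0$, and write $J=J_f(t)$. Let $D$ be the set of points where $V$ has a subgradient in $[-1/t,1/t]$. It is a closed interval containing the modes, with possibly infinite endpoints $\alpha\le\beta$. With $f(\pm\infty)=0$,
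$$J=\int_DV'^2f+\frac{f(\alpha)+f(\beta)}t. \tag{5}$$
By convexity,
$$f(x+y)\le f(x)e^{|y|/t}\quad(x\in D),\qquad\int_{-\infty}^\alpha f\le tf(\alpha),\qquad\int_\beta^\infty f\le tf(\beta). \tag{6}$$
If $t^2J\le1/6$, it follows that
$$\int_{-\infty}^{\alpha+t}f+\int_{\beta-t}^\infty f\le e\,t\,(f(\alpha)+f(\beta))\le e\,t^2J<\tfrac12. \tag{7}$$
In that case, $\beta-\alpha>2t$.

### C.2 Proof of Lemma 4.1

Given the residual $r=W-XZ$, the vector $Z$ has density proportional to $e^{-U}$, where $U(z)=\sum_iV_i(r_i+x_i^\top z)$. For a $C^2$ potential with positive definite Hessian, the inequality of Brascamp and Lieb (1976) gives $\mathrm{Cov}(Z\mid r)\preceq\mathbb E[(\nabla^2U(Z))^{-1}\mid r]$. Since $r_i+x_i^\top Z=W_i$, taking expectations proves the claim. ∎

### C.3 Proof of Lemma 4.2

**(a)** Let $\tilde W=W+tG$ with $G$ standard Gaussian, and let $\tilde f=f*\gamma_t$. We have $\tilde V''(y)=t^{-2}-t^{-4}\mathrm{Var}(W\mid\tilde W=y)$, which lies in $[0,t^{-2}]$ by log-concavity. Integration by parts gives $\mathbb EA=I(\tilde f)$.

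Let $\psi$ equal $V'$ inside $D$, $-1/t$ to its left and $1/t$ to its right. This function is nondecreasing, and the measure $d\psi$ is supported on $D$. Integration by parts and (5) give $\int f\,d\psi=J$.

Every $x\in D$ is an endpoint of a subinterval of $D$ of length $t$, on which $f\ge f(x)/e$. Thus $\tilde f\ge cf$ on $D$, and
$$cJ\le\int\tilde f\,d\psi=-\int\psi\tilde f'\le\big(I(\tilde f)\,\mathbb E\psi(\tilde W)^2\big)^{1/2}.$$
It remains to show that $\mathbb E\psi(\tilde W)^2\le CJ$. By (5) and (6), $\mathbb E\psi(W)^2\le J$. By (6) again,
$$\mathbb E(\psi(\tilde W)-\psi(W))^2\le\frac2t\int\mathbb P(|W-x|\le t|G|)\,d\psi(x)\le4\,\mathbb E\big[|G|e^{|G|}\big]\,J.$$

**(b)** Translate and rescale so that $W$ is centered and $\sigma$ is a small universal constant. Let $\Xi$ have density proportional to $e^{-U}$, with $U(x)=\sqrt{1+x^2}$. Then $|U'|\le1$, $U''=(1+x^2)^{-3/2}$ and $|(\log U'')'|\le3/2$. Differentiation gives
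$$\tilde V''(y)=\mathbb E_yU''(y-W)-\mathrm{Var}_y\,U'(y-W),$$
where the subscript $y$ indicates that the law of $W$ is reweighted by $e^{U(y)-U(y-W)}$ and normalized. This weight lies between $e^{-|W|}$ and $e^{|W|}$. Hence
$$\tilde V''(y)\ge U''(y)\frac{\mathbb Ee^{-5|W|/2}}{\mathbb Ee^{|W|}}-U''(y)^2\frac{\mathbb E[W^2e^{4|W|}]}{\mathbb Ee^{-|W|}}.$$
By the exponential tail bound, the two ratios tend to $1$ and $0$ as $\sigma\to0$, uniformly over log-concave laws. For a small universal $\sigma$, we get $\tilde V''\ge U''/2$, and so
$$\mathbb E[1/A]\le2\,\mathbb E(1+(W+\Xi)^2)^{3/2}\le C.$$
Undoing the scaling proves the claim. ∎

### C.4 Proof of Lemma 4.3

We use a theorem of Kyng, Luh and Song (2020), which refines Marcus, Spielman and Srivastava (2015): for any rank-one matrices $P_i\succeq0$, there are signs such that
$$\Big\|\sum_i\pm P_i\Big\|\le4\Big\|\sum_iP_i^2\Big\|^{1/2}.$$
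Write $P(F)=\sum_{i\in F}P_i$. If $\ell_i\le\lambda$ on $F$, then $\sum_{i\in F}P_i^2\preceq\lambda\,\mathrm{Id}$. So $F$ splits into two parts whose sums are within $2\sqrt\lambda$ of $P(F)/2$ in operator norm.

Put every row with $\ell_i>\lambda_0$ in $T$. For $j\ge0$, let $F_j=\{i:\lambda_{j+1}<\ell_i\le\lambda_j\}$. Split $F_j$ and put one part in $T$. Split the remainder and put one part in $S_0$. Continue in this way up to $S_j$.

Each split halves the inherited error and adds at most $2\sqrt{\lambda_j}$, so the error never exceeds $4\sqrt{\lambda_j}$. Thus, for $k\le j$,
$$\|P(T\cap F_j)-\tfrac12P(F_j)\|\le4\sqrt{\lambda_j},\qquad\|P(S_k\cap F_j)-2^{-k-2}P(F_j)\|\le4\sqrt{\lambda_j}.$$
Use the first bound for $j<k$ and the second for $j\ge k$. This gives
$$M_k\succeq\Big(1-16\sum_{j\ge0}2^j\sqrt{\lambda_j}\Big)\mathrm{Id}=\Big(1-\frac{32}{\sqrt6K}\Big)\mathrm{Id}\succeq\tfrac12\mathrm{Id}.\qquad∎$$

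### C.5 Proof of the Upper Bound in Theorem 3.2

**Adding noise.** Discard the rows outside $T\cup\bigcup_kS_k$. On $T$, add noise as in Lemma 4.2(b). If $\sigma_i^2$ is the variance of $W_i$, then (3) gives $w_i\ell_i=(w_is_i)^2\le4/\sigma_i^2$. Therefore
$$w_i\,\mathbb E[1/A_i]\le C/\ell_i\le CK_k^2\qquad(i\in T_k). \tag{8}$$

On $S_k$, use Lemma 4.2(a) with $t_i=K_ks_i$. It applies because $t_i^2J_{f_i}(t_i)\le K_k^2\ell_i\le1/6$. With $\xi_i=A_i/\mathbb EA_i$, it yields
$$\mathbb EA_i\ge cw_i/K_k,\qquad\mathbb E\xi_i=1,\qquad\xi_i\ell_i\le C/K_k\qquad(i\in S_k). \tag{9}$$
The constants in (8) and (9) do not depend on $K$.

For large $k$, the set $S_k$ is empty and $M_k\succ0$, so the rows in $T$ span $\mathbb R^d$. Hence Lemma 4.1 applies to the modified model. Together with (2) and the Cauchy–Schwarz inequality, it gives
$$v^\top Rv\le\|a\|_*^2:=\mathbb E\sum_ia_i^2/A_i \tag{10}$$
for any random coefficients satisfying $\sum_ia_ix_i=v$, with the convention $0/0=0$.

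**Constructing the coefficients.** Set $r_0=v$. Given $r_k$, let $y_k=M_k^{-1}r_k$ and
$$a_i^{(k)}=\big(2\cdot\mathbf 1_{\{i\in T_k\}}+2^{k+2}\xi_i\mathbf 1_{\{i\in S_k\}}\big)\,w_i\,x_i^\top y_k,\qquad r_{k+1}=r_k-\sum_ia_i^{(k)}x_i.$$
Then $r_{k+1}=2^{k+2}\sum_{i\in S_k}(1-\xi_i)P_iy_k$. The residual vanishes once $S_k$ is empty, so $a=\sum_ka^{(k)}$ is admissible in (10).

The vector $y_k$ depends only on the noises in $S_0,\dots,S_{k-1}$. It is therefore independent of those in $S_k\cup T$. We have $|P_iy|^2=\ell_i\,y^\top P_iy$ and $y_k^\top M_ky_k\le2|r_k|^2$. By (9),
$$\mathbb E|r_{k+1}|^2\le\frac{C4^{k+2}}{K_k}\,\mathbb E\sum_{i\in S_k}y_k^\top P_iy_k\le\frac{C2^k}{K_k}\,\mathbb E|r_k|^2.$$
Fix the universal constant $K$ so large that the last factor is at most $1/64$ for all $k$. Then $\mathbb E|r_k|^2\le64^{-k}|v|^2$.

**Summing the costs.** By (8), the rows of $T_k$ contribute at most $CK_k^2\,\mathbb E|r_k|^2$ to $\|a^{(k)}\|_*^2$. On $S_k$, we have $\mathbb E[\xi_i^2/A_i]\le1/\mathbb EA_i$. By (9), these rows contribute at most $C2^kK_k\,\mathbb E|r_k|^2$. The triangle inequality gives
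$$\|a\|_*\le C\sum_{k\ge0}K_k8^{-k}|v|\le C|v|.\qquad∎$$

## D Proofs of Section 5

### D.1 Proof of Lemma 5.1

Use the notation of Appendix C.1, and set $\chi(x)=\min\{1,\mathrm{dist}(x,D^c)/t\}$. The three parts of $f$ are
$$f\chi^2,\qquad f(1-\chi^2)\mathbf 1_{\{x<\alpha+t\}},\qquad f(1-\chi^2)\mathbf 1_{\{x>\beta-t\}}.$$
The last two are log-concave, because $1-\chi^2$ is concave on each of the two half-lines. By (7), their total mass is less than $1/2$. By (5) and (6), their suprema sum to at most $e(f(\alpha)+f(\beta))\le3tJ$.

The function $\sqrt f\chi$ is locally absolutely continuous, and the normalized first part $g$ satisfies
$$I(g)\le2\int(2\chi'-V'\chi)^2f\le4\int_DV'^2f+\frac{16(e-1)}t\,(f(\alpha)+f(\beta))\le28J.\qquad∎$$

### D.2 Proof of Lemma 5.2

First let $p$ be uniform on $[0,\omega]$. With $m(y)=\int_{y-\omega}^yg$,
$$I(p*g)=\frac1\omega\int\frac{(g(y)-g(y-\omega))^2}{m(y)}\,dy.$$
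Put $\varphi=\sqrt g$. Suppose that $g(y)\ge g(y-\omega)$, and let $a=4m(y)/g(y)$.

If $a\ge\omega$, the integrand is at most $16(\varphi(y)-\varphi(y-\omega))^2/\omega$.

If $a<\omega$, the average of $g$ over $[y-a,y]$ is at most $g(y)/4$, so the average of $\varphi$ there is at most $\varphi(y)/2$. The integrand is then at most
$$\frac{4g(y)}a\le\frac{16}{a^2}\int_0^a(\varphi(y)-\varphi(y-z))^2dz\le16\int_0^\infty\frac{(\varphi(y)-\varphi(y-z))^2}{z^2}\,dz.$$

The case $g(y)<g(y-\omega)$ is symmetric. Writing $H(z)=h^2(g,g(\cdot-z))$ and integrating in $y$, we obtain
$$\omega\,I(p*g)\le16H(\omega)/\omega+32\Lambda(g).$$
Averaging $H(\omega)\le2H(z)+2H(\omega-z)$ over $z\in[0,\omega]$ gives $H(\omega)\le4\omega\Lambda(g)$. Thus $I(p*g)\le96\Lambda(g)/\omega$.

A general unimodal density $p=\int_0^{\|p\|_\infty}\mathbf 1_{\{p>r\}}\,dr$ is a mixture of uniform densities on intervals. If the interval at level $r$ has length $\omega_r$, its weight is $\omega_r\,dr$. Convexity of $I$ concludes the proof. ∎

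### D.3 Proof of Proposition 5.3

**Step 1: rows close to $u$.** Call an edge type *near* if $|x_j^\top u|\ge|x_j|/\sqrt2$, and *far* otherwise. The load condition in direction $u$ gives
$$\sum_{j\text{ near}}q_jb_j|x_j|\le2\tau. \tag{11}$$

Let $\tilde Q_a$ be defined like $Q_a$, but without shifting the near observations. By subadditivity of $h^2$ and (11),
$$h^2(Q_a,\tilde Q_a)\le\sum_{j\text{ near}}2q_jb_j|x_j||a|\le4\tau|a|.$$

Write $W=W^\perp+XZ$, where now $Z\in u^\perp$ and $W^\perp$ is orthogonal to $X(u^\perp)$. Let $\mathcal A=\sigma(N,W^\perp)$. Let $S$ be the sum, over all regular and far observations, of $x^\top u$ times the score of the noise. Given $N$, the family $\tilde Q_a$ is a location family. Its score and Fisher information are
$$G=\mathbb E[S\mid\mathcal A],\qquad\mathcal I=\mathbb EG^2.$$

Let $B(\tau)$ be the supremum of $\mathcal I$ over all Poisson experiments of load at most $\tau$, in all dimensions, and over all unit vectors. The triangle inequality for $h$ gives
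$$H_u(a)\le8\tau|a|+\tfrac12B(\tau)a^2. \tag{12}$$
Lemma 5.2 gives $I(p_j*\gamma_{\eta_j})\le Cb_j/\eta_j$. Since $\mathcal I\le\mathbb ES^2$, we obtain the crude bound
$$B(\tau)\le C\tau/\varepsilon. \tag{13}$$
We now improve it to $B(\tau)\le C\tau^2L$, where $L=\log(e/\varepsilon)$.

**Step 2: adding one observation.** Multiply the intensities of all far types by $t\in[1,2]$, and write $\mathcal I(t)$ for the resulting information. Add one independent observation of a far type $j$, with noise $W_0$ and score $\rho$. The $\sigma$-field and the conditional score become
$$\mathcal A_j=\sigma(\mathcal A,\,W_0-x_j^\top Z),\qquad G_j=\mathbb E[S+(x_j^\top u)\rho\mid\mathcal A_j].$$
Define
$$\Delta_j=\mathbb E(G_j-G)^2,\qquad\bar I_j=\mathbb E\big[\mathbb E[\rho\mid\mathcal A_j]^2\big].$$

Since $\mathbb E[G_j\mid\mathcal A]=G$, we have $\Delta_j=\mathbb EG_j^2-\mathbb EG^2$. The quantity $\mathbb E[G^2\mid N]$ grows at most linearly in $N$, so we may differentiate the Poisson weights. This gives
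$$\mathcal I'(t)=\sum_{j\text{ far}}q_j\Delta_j\ge0. \tag{14}$$

Let $S_{\rm reg}$ be the part of $S$ that comes from regular observations. Observations of one type are exchangeable, and $\mathbb E[N_jF(N)]=tq_j\,\mathbb EF(N+e_j)$. Therefore
$$\mathcal I(t)=\mathbb E[GS]=\mathbb E[GS_{\rm reg}]+t\sum_{j\text{ far}}q_j(x_j^\top u)\,\mathbb E[G_j\rho].$$
We have $\mathbb E[G\rho]=0$, and $G_j-G$ is $\mathcal A_j$-measurable. Thus $|\mathbb E[G_j\rho]|\le(\Delta_j\bar I_j)^{1/2}$. Using $\mathbb ES_{\rm reg}^2\le\tau$, (14) and the Cauchy–Schwarz inequality, we get
$$\mathcal I(t)\le\sqrt{\tau\,\mathcal I(t)}+2\Big(\mathcal I'(t)\sum_{j\text{ far}}q_j(x_j^\top u)^2\bar I_j\Big)^{1/2}. \tag{15}$$

**Step 3: the blur on a far row.** Project all rows onto $u^\perp$, and denote the projections by $\tilde x$. Keeping the noises and the current intensities gives a Poisson experiment on $u^\perp$. Its load is at most $5\tau$, for the following reasons:

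- The regular rows have load at most $\tau$.
- The far rows contribute at most $2\sqrt2\tau$ to the edge load, because $|\tilde x_j|\ge|x_j|/\sqrt2$ and $t\le2$.
- The near rows contribute a matrix of trace at most $2\tau$, by (11).

Fix a far type $j$, and let $u_j=\tilde x_j/|\tilde x_j|$. In the projected experiment, the data for direction $u_j$ are equivalent to $(N,W^\perp,u_j^\top Z)$, and the parameter shifts only the last component. Let $\zeta$ be the conditional density of $-x_j^\top Z$ given $\mathcal A$. Applying (12) to the projected experiment yields, for $a>0$,
$$\mathbb E\,h^2\big(\zeta,\zeta(\cdot-a|\tilde x_j|)\big)\le40\tau a+\tfrac12B(5\tau)a^2.$$

Convolution with $\gamma_{\eta_j}$ decreases this distance. It also bounds it by $a^2/\varepsilon^2$, since $\eta_j\ge\varepsilon|\tilde x_j|$. Hence
$$\mathbb E\Lambda(\zeta*\gamma_{\eta_j})\le\frac1{|\tilde x_j|}\int_0^\infty\min\Big\{2,\ 40\tau a+\tfrac12B(5\tau)a^2,\ \frac{a^2}{\varepsilon^2}\Big\}\frac{da}{a^2}.$$
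The minimum is at most $40\tau\min\{2,a,a^2/\varepsilon^2\}+\min\{2,B(5\tau)a^2/2\}$. So the integral is at most
$$40\tau\big(3+2\log(1/\varepsilon)\big)+2\sqrt{B(5\tau)}.$$

Given $\mathcal A$, the variable $W_0-x_j^\top Z$ has density $p_j*\gamma_{\eta_j}*\zeta$ and score $\mathbb E[\rho\mid\mathcal A_j]$. Lemma 5.2 therefore gives
$$\bar I_j=\mathbb E\,I(p_j*\gamma_{\eta_j}*\zeta)\le\frac{Cb_j}{|x_j|}\big(\tau L+\sqrt{B(5\tau)}\big).$$
By the load condition, for every $t\in[1,2]$ the sum in (15) is at most
$$\Gamma:=C\tau\big(\tau L+\sqrt{B(5\tau)}\big).$$

**Step 4: closing the recursion.** Suppose that $\mathcal I(1)\ge4\tau$. Since $\mathcal I$ is nondecreasing, (15) gives $\mathcal I(t)^2\le16\Gamma\,\mathcal I'(t)$ on $[1,2]$. Integrating,
$$\frac1{\mathcal I(1)}\ge\int_1^2\frac{\mathcal I'(t)}{\mathcal I(t)^2}\,dt\ge\frac1{16\Gamma}.$$
In all cases, $\mathcal I(1)\le\max\{4\tau,16\Gamma\}$. Taking the supremum over experiments,
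$$B(\tau)\le C\tau\big(\tau L+\sqrt{B(5\tau)}\big).$$
By (13), the number $B_*=\sup_{\tau\ge1}B(\tau)/\tau^2$ is finite. It satisfies $B_*\le C(L+5\sqrt{B_*})$, so $B_*\le CL$. With (12), this proves the proposition. ∎

### D.4 Proof of the Lower Bound in Theorem 3.2

**The Poisson experiment.** Apply Lemma 5.1 to $f_i$ with $t_i=s_i/6$. This is allowed because (3) gives $t_i^2J_{f_i}(t_i)\le\ell_i/6$. For each $i$, take one regular observation with row $x_i$ and density $g_i$. Take also two edge types with row $x_i$, densities $f_i^\pm$ and intensities $2\pi_i^\pm$. By (3),
$$I(g_i)\le168\,w_i,\qquad\frac1{s_i}\sum_\pm2\pi_i^\pm\|f_i^\pm\|_\infty\le6\,w_i.$$
The load is thus at most $\tau=168$. Choose $\varepsilon=1/(10\tau d)$ and $\eta_j=\varepsilon|x_j|$. Removing the Gaussian smoothing of the edge noises changes the law of the experiment in total variation by at most
$$\sum_jq_jb_j\eta_j\le\varepsilon\tau d=\tfrac1{10}.$$

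**Simulating the regression.** Let $\pi_i=\pi_i^-+\pi_i^+\le1/2$. Row $i$ has at least one edge observation with probability $1-e^{-2\pi_i}\ge\pi_i$. When it does, select one of them uniformly and output it with probability $\pi_i/(1-e^{-2\pi_i})$. In every other case, output the regular observation. Without the smoothing, the outputs have exactly the law of $Y$.

**Conclusion.** Fix a unit vector $u$, and apply the Pitman estimator of $u^\top\theta$ to these outputs. In the smoothed experiment, this is a randomized equivariant estimator. Let $\mathcal E$ be its error. The estimator has the law of $\mathcal E$ under $Q_0$, and the law of $\mathcal E+a$ under $Q_a$.

By Proposition 5.3, $\mathrm{TV}(Q_0,Q_a)\le1/5$ for $a=c/\sqrt{\log(ed)}$. The events $\{|\mathcal E|<a/2\}$ and $\{|\mathcal E+a|<a/2\}$ are disjoint, and their probabilities differ by at most $1/5$. Hence $\mathbb P(|\mathcal E|\ge a/2)\ge2/5$.

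In the original regression, the error of the Pitman estimator is therefore at least $a/2$ in absolute value with probability at least $3/10$. We conclude that
$$u^\top Ru\ge\frac{3a^2}{40}\ge\frac c{\log(ed)}.\qquad∎$$
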